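\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Pro}{\mathcal{P}}
\newcommand{\Stat}{\mathcal{S}}
\newcommand{\con}[1]{\T^{-}_{#1}}
\newcommand{\reg}[1]{[\![#1]\!]}
\newcommand{\gen}[1]{\mathit{gen}(#1)}
\newcommand{\poss}[1]{\langle #1\rangle}
\newcommand{\bx}[1]{\Box^{\le #1}}
\newcommand{\dm}[1]{\Diamond^{\le #1}}
\newcommand{\Act}{\mathfrak{Act}}
\newcommand{\Prp}{\mathfrak{Prop}}
\newcommand{\Kn}{\mathsf{K}_n}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\up}{\mathit{up}}
\newcommand{\retry}{\mathit{retry}}

\title{Action Theory Contraction with Recovery:\\ What a Finite Modal Theory Can Give Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
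\maketitle

\begin{abstract}
Varzinczak asked how to contract arbitrary formulas, and not only laws, from an action theory. We determine exactly which formulas can be contracted when results must be finite and the AGM postulates, Recovery included, must hold. Consequence is global, Kripke models are the standard ones, there are finitely many actions, and an operator may refuse a request. First, in multimodal $\mathsf{K}$ and in $\PDL$ with infinitely many atoms, every such operator leaves the whole theory in force after every action, and this is the only obstacle. The operators correspond to definable rankings of exceptional initial states. When the static laws are protected, an action theory is modular if and only if all the laws that go beyond them can be given up. Second, we classify the normal modal logics with infinitely many atoms. All eight postulates can be met with finite results, for every finite theory, if and only if each non-theorem is refutable under some finite theory that makes the universal modality definable. Third, for multimodal $\mathsf{K}$ we give exact criteria when the vocabulary is finite and when results may be infinite. With protected laws in the input, the three criteria for this logic are \textsc{exptime}-complete.
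\end{abstract}

\section{Introduction}\label{Intro}

Imagine a robot that talks to its base over a radio link and believes that the link is always up. One day it finds the link down, so it gives up that law. It retries the connection, and the link is still down. Now a belief about an action has to go too, namely that retrying always leaves the link up. After a few such surprises, we expect the robot to accept that the link may stay down however often it retries.

Changes of this kind are the subject of Varzinczak's work on action theory evolution~\cite{V08,V10}. There a domain is described by finitely many global axioms of dynamic logic. Operators are given for contracting static, effect and executability laws, and are assessed against the basic postulates for contraction. Recovery is obtained under a hypothesis called \emph{modularity}. The work ends by asking how an arbitrary $\PDL$-formula could be contracted, and by pointing to ontology evolution as an application.

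Once conjunctions can be contracted, the two supplementary postulates of Alchourr\'on, G\"ardenfors and Makinson (AGM)~\cite{AGM} apply as well. Moreover, a result that is to be stored and changed again should be finite. We here determine what can be achieved under these demands. Write $\tau$ for the conjunction of the theory, and $\Box\tau$ for the statement that $\tau$ holds after each of the finitely many actions. Operators may refuse a request, in the sense of Section~\ref{Postulates}.

\begin{itemize}
\item \emph{Only initial states can be exceptional.} In $\Kn$ and $\PDL$ with infinitely many atoms, every result entails $\Box\tau$ (Theorem~\ref{Inertia}). Thus after $m$ contractions our robot still believes that $m$ retries bring the link up. A consequence of the theory can be given up exactly when it does not follow from $\Box\tau$, and we describe all the operators (Theorem~\ref{Representation}).

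\item \emph{Modularity is necessary as well as sufficient.} In the same setting, with the static laws protected, an action theory is modular if and only if every law it entails beyond them can be given up (Theorem~\ref{Modularity}).

\item \emph{A classification of logics.} Take any normal modal logic with infinitely many atoms. All its finite theories, including the inconsistent one, have an operator with finite results satisfying all eight postulates if and only if every non-theorem is refutable under a finite theory that defines the universal modality (Theorem~\ref{Classification}). In $\mathsf{KD}_n$, $\mathsf{KT}_n$ and multi-agent $\mathsf{S5}$ one can add finite results or the supplementary postulates to the basic ones, but not both. For $\mathcal{ALCQI}$ TBoxes over finitely many roles one can add both.

\item \emph{Exact criteria in the remaining cases of $\Kn$.} Over a finite vocabulary a result may admit exceptions after an action, but only finitely many, each completely specified (Theorem~\ref{FiniteVoc}). We characterize what can be given up in that case, and also when results may be infinite (Theorem~\ref{Basic}). With protected laws in the input, each criterion is \textsc{exptime}-complete (Theorem~\ref{Complexity}).
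\end{itemize}

Section~\ref{Prelim} fixes the logic and the postulates. Section~\ref{Open} treats $\Kn$ and $\PDL$. Section~\ref{General} develops the tools for arbitrary modal logics, which we apply to the classification in Section~\ref{Logics} and to finite vocabularies in Section~\ref{Finite}. Related work, comments and conclusions follow. The longer proofs are in the appendices.

\section{Logical Preliminaries}\label{Prelim}

\subsection{Action Theories and Global Consequence}

Let $\Act$ be a nonempty set of actions, finite unless we say otherwise, and let $\Prp$ be a countable set of atoms. Formulas of $\Kn$ are built with the Boolean connectives and the operators $[a]$, for $a\in\Act$. Those of $\PDL$ may also contain regular programs and tests~\cite{HKT}. We put
\[
\Box\Phi=\bigwedge_{a\in\Act}[a]\Phi,\qquad
\bx{k}\Phi=\Phi\wedge\Box\Phi\wedge\dots\wedge\Box^{k}\Phi,\qquad
\dm{k}\Phi=\neg\bx{k}\neg\Phi .
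\]
Models are standard Kripke models, so two worlds may have the same valuation (cf.\ Section~\ref{Valuations}). A \emph{model of} a set of formulas makes them true at all its worlds. Paths may use any actions, and every world reaches itself. The submodel \emph{generated} by a world consists of the worlds it reaches. For bisimulations, unravellings, filtrations and canonical models see~\cite{BRV}.

Usually some laws are not open to change, like the static laws when an action law is contracted~\cite{V08}, or the unmodifiable part of a description~\cite{Eiter}. We therefore fix a finite, possibly empty, set $\Pro$ of \emph{protected} formulas, with conjunction $\pi$. We write $\Gamma\vdash\Phi$ if every model of $\Pro\cup\Gamma$ is a model of $\Phi$. The words \emph{consequence}, \emph{theorem}, \emph{consistent} and \emph{equivalent} ($\equiv$) refer to $\vdash$. Throughout, $\T$ is a finite set of formulas with conjunction $\tau$.

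For Boolean $\varphi$ and $\psi$, a \emph{law} is a static law $\varphi$, an effect law $\varphi\to[a]\psi$, or an executability law $\varphi\to\poss{a}\top$. An \emph{action theory} is a finite set of laws. It is \emph{modular} if every Boolean formula true in all its models follows classically from its set $\Stat$ of static laws~\cite{HV}.

\subsection{The Postulates}\label{Postulates}

An \emph{operator} for $\T$ assigns a set of formulas $\con{\Phi}$ to each formula $\Phi$. It is \emph{finitary} if all these sets are finite. It \emph{removes} $\Phi$ if $\T\vdash\Phi$ and $\con{\Phi}\nvdash\Phi$. Since sets stand for their deductive closures, the first AGM postulate is automatic. Here are the other seven, the first five under the names used in~\cite{V08}.

\begin{description}
\item[Monotonicity:] $\T\vdash\con{\Phi}$.
\item[Preservation:] If $\T\nvdash\Phi$, then $\con{\Phi}\equiv\T$.
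\item[Equivalences:] If $\Phi\equiv\Psi$, then $\con{\Phi}\equiv\con{\Psi}$.
\item[Recovery:] $\con{\Phi}\cup\{\Phi\}\vdash\T$.
\item[Success:] If $\nvdash\Phi$, then $\con{\Phi}\nvdash\Phi$.
\item[Overlap:] If $\con{\Phi}\vdash\Xi$ and $\con{\Psi}\vdash\Xi$, then $\con{\Phi\wedge\Psi}\vdash\Xi$.
\item[Conjunctive Inclusion:] If $\con{\Phi\wedge\Psi}\nvdash\Phi$, then $\con{\Phi}\vdash\con{\Phi\wedge\Psi}$.
\end{description}

Success and Recovery are known to conflict in many logics~\cite{FPA,RWFA}. In $\Kn$ with $\Pro=\emptyset$ they conflict whenever $\tau$ is not valid. To see this, let $d$ be the modal depth of $\tau$ and let $\Phi=\Box(\Box^{d+1}\bot\to\tau)$. This consequence of $\T$ is not valid, because $\tau$ fails at the root of a tree of depth at most $d$. A model falsifying $\Phi$ has a world satisfying $\Box^{d+1}\bot\wedge\neg\tau$ that reaches no other such world. That world generates a model of $\Phi$ which is not a model of $\T$. Hence no theory that fails to entail $\Phi$ satisfies Recovery.

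So the question to ask is \emph{which} formulas can be removed. As in shielded contraction~\cite{FH}, we weaken Success to one of its consequences:

\begin{description}
\item[Persistence:] If $\con{\Phi}\vdash\Phi$, then $\con{\Psi}\vdash\Phi$ for every $\Psi$.
\end{description}

\begin{definition}[Kinds of Operators]
An operator is \emph{basic} if it satisfies Monotonicity, Preservation, Equivalences and Recovery. It is an \emph{AGM operator} if it also satisfies Overlap, Conjunctive Inclusion and Persistence. It is \emph{total} if it satisfies Success.
\end{definition}

The total AGM operators are thus exactly those satisfying all eight postulates.

\section{Contraction of Arbitrary Formulas}\label{Open}

In this section the logic is $\Kn$ or $\PDL$, and $\Prp$ is infinite.

\subsection{What Is Never Given Up}

\begin{theorem}\label{Inertia}
Let $\Act$ be finite or infinite, and let an operator for $\T$ satisfy Equivalences, Recovery and Overlap. If some atom occurs in none of $\Pro$, $\T$ and $\con{\Theta}$, then $\con{\Theta}\vdash[a]\tau$ for every action $a$. In particular, this holds for every $\Theta$ if the operator is finitary.
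\end{theorem}

\begin{proof}
Let $q$ be such an atom. Suppose that a model $M$ of $\Pro\cup\con{\Theta}$ has an $a$-arrow from $x$ to a world $y$ falsifying $\tau$. Take two disjoint copies of $M$, with $q$ false throughout $M_0$ and true throughout $M_1$. Add a world $x^*$ with the valuation of $x$ and, for each action $b$, with $b$-arrows to both copies of every $b$-successor of $x$. Apart from $q$, every world of the resulting model $M^*$ is bisimilar to its original. So $M^*$ is a model of $\Pro\cup\con{\Theta}$.

Let $\Phi_0=\Theta\vee\neg q$ and $\Phi_1=\Theta\vee q$. The copy of $y$ in $M_i$ generates a model of $\Pro\cup\{\Phi_i\}$ that is not a model of $\T$. By Recovery, some $\Xi_i\in\con{\Phi_i}$ fails at one of its worlds. Let $[\alpha_i]$ be the string of boxes labelling a path from $x^*$ to that world. Then
\[
[\alpha_0]\Xi_0\vee[\alpha_1]\Xi_1
\]
is false at $x^*$. But this formula follows from $\con{\Phi_0}$ and from $\con{\Phi_1}$. Since $\Phi_0\wedge\Phi_1\equiv\Theta$, by Overlap and Equivalences it follows from $\con{\Theta}$, a contradiction.
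\end{proof}

In a model of $\Box\tau$, every world with an incoming arrow generates a model of $\T$. By induction, a theory obtained from $\T$ by $m$ successive applications of finitary AGM operators therefore entails $\Box^m\tau$, as announced in the Introduction.

\begin{corollary}\label{ManyActions}
If $\Act$ is infinite too, a finitary operator satisfying Equivalences, Recovery and Overlap removes no formula at all.
\end{corollary}

\begin{proof}
Let $b$ be an action occurring in none of $\Pro$, $\T$ and $\con{\Theta}$. A model of $\Pro\cup\con{\Theta}$ remains one if $b$ is made to connect all pairs of worlds. It then satisfies $[b]\tau$, and hence $\tau$. So $\con{\Theta}\vdash\T$.
\end{proof}

The corollary covers $\mathcal{ALC}$ TBoxes with the usual infinite supply of concept and role names.

\subsection{Semantics of the Operators}

Consider a model of $\Pro\cup\{\Box\tau\}$ generated by a world that falsifies $\tau$. This root has no incoming arrow, and all the other worlds generate models of $\T$. We call the set of formulas true at such a root an \emph{initial exception}. Let $I$ be the set of initial exceptions, and $I_\Phi$ the set of those containing $\neg\Phi$.

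\begin{definition}[Definable Ranking]
A \emph{definable ranking} is a total preorder $\preceq$ on a set $J\subseteq I$ such that, for each consequence $\Phi$ of $\T$:
\begin{itemize}
\item if $J\cap I_\Phi$ is nonempty, then so is $\min(J\cap I_\Phi)$;
\item there is a formula $\mu_\Phi$ with $\min(J\cap I_\Phi)=\{x\in I:\mu_\Phi\in x\}$.
\end{itemize}
It induces the operator with $\con{\Phi}=\{\Box\tau,\ \tau\vee\mu_\Phi\}$ if $\T\vdash\Phi$, and $\con{\Phi}=\T$ otherwise.
\end{definition}

\begin{theorem}\label{Representation}
In $\Kn$ and $\PDL$ with infinitely many atoms, the finitary AGM operators for $\T$ are, up to equivalence of results, exactly those induced by definable rankings.
\end{theorem}

\begin{proof}
See Appendix~\ref{AppRep}.
\end{proof}

So the postulates force the method of~\cite{V08}, which is to add preferred countermodels. They also force the exception to be placed where no action leads.

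\begin{corollary}\label{Criterion}
Let $\T\vdash\Phi$. Some finitary AGM operator removes $\Phi$ if and only if $\Box\tau\nvdash\Phi$. The finitary AGM operator that sends each consequence $\Phi$ of $\T$ to $\{\Box\tau,\ \Phi\to\tau\}$ removes all these formulas.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{Inertia}. The stated operator is induced by ranking all of $I$ equally, with $\mu_\Phi=\neg\Phi$. It removes $\Phi$ if and only if $I_\Phi\neq\emptyset$, that is, if and only if $\Box\tau\nvdash\Phi$.
\end{proof}

\subsection{Modular Theories}

\begin{theorem}\label{Modularity}
Let $\Prp$ be infinite, let $\T$ be an action theory, and let $\Pro$ be its set $\Stat$ of static laws. Then $\T$ is modular if and only if some finitary AGM operator removes every law that follows from $\T$ and not from $\Stat$.
\end{theorem}

\begin{proof}
($\Rightarrow$): By Corollary~\ref{Criterion} it suffices to falsify each such law in a model of $\Stat\cup\{\Box\tau\}$. For a static law $\varphi$, take one world satisfying $\Stat$ and $\neg\varphi$, with no arrows. For $\varphi\to\poss{a}\top$, do the same with a world satisfying $\Stat$ and $\varphi$. For $\varphi\to[a]\psi$, both $\varphi$ and $\neg\psi$ are classically consistent with $\Stat$. By modularity, some model of $\T$ has a $\neg\psi$-world. Add a new world satisfying $\Stat$ and $\varphi$, with one $a$-arrow to that world.

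($\Leftarrow$): Suppose a Boolean $\psi$ follows from $\T$ and not from $\Stat$. The law $\top\to[a]\psi$ follows from $\Box\tau$, so no finitary AGM operator removes it. It does not follow from $\Stat$, as a single reflexive world satisfying $\Stat$ and $\neg\psi$ shows.
\end{proof}

\section{Contraction in an Arbitrary Modal Logic}\label{General}

The proof of Theorem~\ref{Inertia} duplicates successors, which not every logic allows. We now give tools that work without it.

\subsection{Regions}

From here on, a \emph{logic} is a set $L$ of formulas in a countable language with the Boolean connectives, finitely many operators $[a]$, and possibly further connectives. It contains the tautologies and the axiom $\mathsf{K}$ for each $[a]$, and is closed under modus ponens, necessitation and uniform substitution. Now $\Gamma\vdash\Phi$ means that $\Phi$ is derivable from $L\cup\Pro\cup\Gamma$ by modus ponens and necessitation. For $\Kn$ this is the relation used so far. We have the usual deduction theorem~\cite{Kracht}: $\Gamma\cup\{\Phi\}\vdash\Psi$ if and only if $\Gamma\vdash\bx{k}\Phi\to\Psi$ for some $k$.

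Let $\Omega$ be the canonical frame. Its \emph{points} are the maximal classically consistent sets containing all theorems, and $y$ is an $a$-successor of $x$ if $[a]\Phi\in x$ implies $\Phi\in y$. A formula is \emph{true} at the points containing it. As usual, $[a]\Phi$ is true at $x$ if and only if $\Phi$ is true at all $a$-successors of $x$, and $\Omega$ is compact in the Stone topology.

Let $\reg{\Gamma}$ be the set of points containing all consequences of $\Gamma$. These are the points that reach only points where $\Gamma$ is true. We call such sets \emph{regions}, and \emph{finitely axiomatized} regions if $\Gamma$ can be taken finite. We have $\Gamma\vdash\Phi$ if and only if $\reg{\Gamma}\subseteq\reg{\Phi}$.

The regions are exactly the topologically closed sets that are closed under successors, since the formulas true throughout such a set are closed under both rules. So the union of two regions is a region. If $x$ is outside a region $Z$, some formula is true throughout $Z$ and false at $x$. For every region $Z$, the deduction theorem reads
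\begin{equation}\label{Ded}
Z\cap\reg{\Phi}\subseteq\reg{\Psi}\quad\text{if and only if}\quad Z\subseteq\reg{\bx{k}\Phi\to\Psi}\text{ for some }k .
\end{equation}

We put $O=\reg{\T}$ and call its points \emph{old}, the others \emph{new}. Given an operator, let $Y(\Phi)=\reg{\con{\Phi}}$. Monotonicity, Recovery and Overlap then say, respectively,
\[
O\subseteq Y(\Phi),\qquad Y(\Phi)\cap\reg{\Phi}\subseteq O,\qquad Y(\Phi\wedge\Psi)\subseteq Y(\Phi)\cup Y(\Psi).
\]

\subsection{Split Regions}

\begin{definition}[Split Region]
For a region $Y\supseteq O$, let $Y/\Phi=O\cup(Y\setminus\reg{\Phi})$. We call $Y$ \emph{split} if $Y/\Phi$ is a region for every consequence $\Phi$ of $\T$.
\end{definition}

For example, $Y$ is split if no region lies strictly between $O$ and $Y$, since then $Y/\Phi$ is $Y$ or $O$.

\begin{lemma}\label{Necessary}
For every AGM operator and every $\Theta$, the region $Y(\Theta)$ is split.
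\end{lemma}

\begin{proof}
Write $Y=Y(\Theta)$. We may assume $\T\vdash\Theta$, for otherwise $Y=O$. Let $\T\vdash\Phi$. By Recovery and~(\ref{Ded}), $Y\subseteq\reg{\bx{k}\Theta\to\Phi}$ for some $k$. So $\Phi$ and $\Phi\vee\bx{k}\Theta$ are true at the same points of $Y$, and replacing the former by the latter we may assume $\Theta\vdash\Phi$.

If $Y\subseteq\reg{\Phi}$, then $Y/\Phi=O$ and we are done. Otherwise Conjunctive Inclusion, applied to $\Phi\wedge\Theta\equiv\Theta$, gives $Y(\Phi)\subseteq Y$. By Recovery, $Y(\Phi)\subseteq Y/\Phi$. We show that equality holds.

\emph{Claim: every region $Z\subseteq Y$ with $Z\cap\reg{\Phi}\subseteq O$ is contained in $Y(\Phi)$.} By~(\ref{Ded}), $Z\subseteq\reg{\Xi}$ for some $\Xi=\bx{j}\Phi\to\Theta$. Since $\Phi\wedge\Xi\equiv\Theta$, Overlap gives $Z\subseteq Y(\Phi)\cup Y(\Xi)$. By Recovery, $Z\cap Y(\Xi)\subseteq O\subseteq Y(\Phi)$. The claim follows.

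Now suppose $x\in Y/\Phi$ and $x\notin Y(\Phi)$. Then $x$ is outside the region $Y(\Phi)\cup\reg{\Phi}$. Choose $\Psi$ true throughout that region and false at $x$. We have $\Theta\vdash\Psi$ and $\con{\Theta}\nvdash\Psi$. Hence $Y(\Psi)\subseteq Y$ by Conjunctive Inclusion, and $Y(\Psi)\not\subseteq\reg{\Psi}$ by Persistence. On the other hand,
\[
Y(\Psi)\cap\reg{\Phi}\subseteq Y(\Psi)\cap\reg{\Psi}\subseteq O ,
\]
so the claim gives $Y(\Psi)\subseteq Y(\Phi)\subseteq\reg{\Psi}$, a contradiction.
\end{proof}

\begin{lemma}\label{Sufficient}
For every family of split regions there is an AGM operator that removes exactly those consequences of $\T$ that are false somewhere in a member of the family. If all members are finitely axiomatized, the operator can be taken finitary.
\end{lemma}

\begin{proof}
Well-order the family. If $\T\vdash\Phi$ and $Y$ is the first member with $Y\not\subseteq\reg{\Phi}$, let $\con{\Phi}$ axiomatize $Y/\Phi$. In all other cases let $\con{\Phi}=\T$. By construction the operator is basic, satisfies Persistence, and removes the stated formulas.

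The supplementary postulates are immediate when $\con{\Phi\wedge\Psi}\equiv\T$. Otherwise let $Y$ be the member chosen for $\Phi\wedge\Psi$. All earlier members lie in both $\reg{\Phi}$ and $\reg{\Psi}$. So $Y$ is also chosen for $\Phi$ whenever $Y\not\subseteq\reg{\Phi}$, and likewise for $\Psi$. Both postulates now follow from $Y/(\Phi\wedge\Psi)=Y/\Phi\cup Y/\Psi$.

Finally, $(Y/\Phi)\cap\reg{\Phi}=O$, so by~(\ref{Ded}) we have $Y/\Phi\subseteq Y\cap\reg{\bx{k}\Phi\to\tau}$ for some $k$. The reverse inclusion holds because $\reg{\bx{k}\Phi\to\tau}\cap\reg{\Phi}\subseteq O$. Hence $Y/\Phi$ is finitely axiomatized if $Y$ is.
\end{proof}

In particular, in every logic a single finitary AGM operator removes everything that any finitary AGM operator for $\T$ removes.

\subsection{Dropping One Requirement}

If we drop either finiteness or the supplementary postulates, we obtain the same removable formulas.

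\begin{theorem}\label{Basic}
In any logic, the following are equivalent for a consequence $\Phi$ of $\T$:
\begin{enumerate}
\item[(a)] some basic operator removes $\Phi$;
\item[(b)] some finitary basic operator removes $\Phi$;
\item[(c)] some AGM operator removes $\Phi$;
\item[(d)] $\bx{k}\Phi\to\tau\nvdash\Phi$ for some $k$.
\end{enumerate}
In each of (b) and (c), one operator serves for all such $\Phi$. In $\Kn$, with $u$ the union of all actions, (d) holds if and only if the following $\PDL$-formula is true at some world of some model:
\begin{equation}\label{PDLtest}
\neg\Phi\wedge[u^*]\bigl(\pi\wedge([u^*]\Phi\to\tau)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Clearly (b) and (c) imply (a). By Recovery and the deduction theorem, (a) implies (d).

By the deduction theorem again, (d) depends only on the equivalence class of $\Phi$. For (b), choose $\Phi$ and $k$ as in (d) in each such class of consequences, and send the class to $\{\bx{k}\Phi\to\tau\}$. Send all other formulas to $\T$.

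For (c), consider the regions between $O$ and $\reg{\bx{k}\Phi\to\tau}$ that have a point falsifying $\Phi$. By compactness and Zorn's lemma, there is a minimal one, $Y$. A smaller region containing $O$ lies in $\reg{\Phi}$, and so equals $O$. Thus $Y$ is split. Apply Lemma~\ref{Sufficient} to the family of all split regions.

In $\Kn$, a model witnessing (d) satisfies~(\ref{PDLtest}) at some world. Conversely, if~(\ref{PDLtest}) is satisfiable, it is true at a world of a finite model~\cite{HKT}. The submodel generated by that world witnesses (d), with $k$ its number of worlds.
\end{proof}

\section{Which Logics Satisfy All the Postulates?}\label{Logics}

\begin{definition}[Defining the Universal Modality]
A formula $\sigma$ \emph{defines the universal modality} if, for some $k$ and some atom $q$ occurring in neither $\sigma$ nor $\Pro$,
\begin{equation}\label{Univ}
\sigma\vdash(\bx{k}q\to\Box\bx{k}q)\wedge(\neg\bx{k}q\to\Box\neg\bx{k}q).
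\end{equation}
\end{definition}

Substituting any $\Psi$ for $q$, we see that no arrow within $\reg{\sigma}$ changes the truth value of $\bx{k}\Psi$. So there this formula says that $\Psi$ holds throughout the connected component. In particular, a point of $\reg{\sigma}$ lies in $\reg{\Psi}$ if and only if it contains $\bx{k}\Psi$.

\begin{theorem}\label{Classification}
Let $L$ be any logic with infinitely many atoms. Below, finite theories include the inconsistent ones.
\begin{enumerate}
\item The following are equivalent: every finite theory has a total basic operator; every finite theory has a total finitary basic operator; every finite theory has a total AGM operator; for every non-theorem $\Phi$, some $\dm{k}\neg\Phi$ is consistent.
\item Every finite theory has a total finitary AGM operator if and only if for every non-theorem $\Phi$ there is a formula $\sigma$ that defines the universal modality and satisfies $\sigma\nvdash\Phi$.
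\end{enumerate}
\end{theorem}

\begin{proof}
1. For $\T=\{\bot\}$, condition (d) of Theorem~\ref{Basic} says that some $\dm{k}\neg\Phi$ is consistent. This implies (d) for every $\T$, since $\dm{k}\neg\Phi\vdash\bx{k}\Phi\to\tau$.

2. ($\Rightarrow$): Take such an operator for $\T=\{\bot\}$, so that $O=\emptyset$. Let $\sigma$ be the conjunction of $\con{\Phi}$. By Success, $\sigma\nvdash\Phi$. Let $q$ be a fresh atom. By Lemma~\ref{Necessary}, $\reg{\sigma}\setminus\reg{q}$ is a region. It is disjoint from $\reg{q}$, so by~(\ref{Ded}) some $\bx{k}q$ is false throughout it. That formula is true throughout $\reg{\sigma}\cap\reg{q}$. Both parts of $\reg{\sigma}$ are closed under successors, which gives~(\ref{Univ}).

($\Leftarrow$): Let $\Phi$ be a non-theorem with $\T\vdash\Phi$. Take $\sigma$ and $k$ for $\Phi$, and write $\theta=\bx{k}\tau$. The region $Y=O\cup\reg{\sigma\wedge\neg\theta}$ is axiomatized by
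\[
(\theta\to\Box\theta)\wedge\bigl(\neg\theta\to(\sigma\wedge\Box\neg\theta)\bigr).
\]
It is split, because $Y/\Psi=O\cup\reg{\sigma\wedge\neg\theta\wedge\neg\bx{k}\Psi}$ for every consequence $\Psi$ of $\T$. Some point of $\reg{\sigma}$ falsifies $\Phi$. That point is new, so $\theta$ is false at it and at all points it reaches. Hence it lies in $Y$. Apply Lemma~\ref{Sufficient} to the family of all regions obtained in this way.
\end{proof}

For many familiar logics the auxiliary formula $\sigma$ is of no help.

\begin{corollary}\label{Horn}
Let $\Pro=\emptyset$, and let $L$ be a logic in the language of $\Kn$ with infinitely many atoms. Suppose that $L$ contains $\poss{a}\top$ for each $a$, that it is valid on its canonical frame, and that its frames are closed under direct products. Then every finite theory has a total finitary AGM operator if and only if $\top$ defines the universal modality.
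\end{corollary}

\begin{proof}
Only necessity needs proof, and we may assume $L$ consistent. By Theorem~\ref{Classification}, some consistent $\sigma$ satisfies~(\ref{Univ}). The product frame $\Omega\times\reg{\sigma}$ validates $L$. Since every point has a successor for every action, both projections are surjective bounded morphisms. Interpret $q$ through the first projection and the other atoms through the second. Then $\sigma$ is true everywhere in the product, and hence so is the right-hand side of~(\ref{Univ}). That formula mentions only $q$. So it is true throughout $\Omega$, and is a theorem.
\end{proof}

All three possibilities left by Theorem~\ref{Classification} occur, already with $\Pro=\emptyset$.

\paragraph{Logics failing both conditions.} In $\Kn$, no $\dm{k}\poss{a}\Box\bot$ is consistent. In $\mathsf{S4}$, no $\dm{k}(p\wedge\poss{a}[a]\neg p)$ is consistent. In both cases the formula under $\dm{k}$ is true at some world.

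\paragraph{Logics satisfying only the first.} These include $\mathsf{KD}_n$, $\mathsf{KT}_n$, $\mathsf{KTB}_n$, and $\mathsf{S5}_n$ for $n\geq2$. They fail the second condition by Corollary~\ref{Horn}, as they have frames with arbitrarily large finite distances. For the first condition in $\mathsf{KD}_n$, unravel a countermodel of $\Phi$ up to the modal depth $d$ of $\Phi$, and send arrows for all actions from the last level to the root. This gives a model of $\dm{d+1}\neg\Phi$. For $\mathsf{KT}_n$, add all loops as well. For the two symmetric logics, take a finite connected countermodel.

\paragraph{Logics satisfying both.} Besides $\mathsf{S5}$, this holds for $\mathcal{ALCQI}$ TBoxes over finitely many roles, although that logic has no universal modality. Regard roles and their inverses as actions, and number restrictions as further connectives. By first-order compactness and invariance under passing to connected components, TBox entailment is then the relation $\vdash$. Every non-valid $\Phi$ fails in a finite tree-shaped interpretation, with a single role edge between adjacent nodes~\cite{Tobies}. Label its nodes by distinct fresh atoms $c_v$. Let $\sigma$ say that exactly one label holds and that, for each role or inverse role $r$, a $c_v$-world has exactly one $r$-neighbour labelled $c_w$ for each $r$-neighbour $w$ of $v$, and no other $r$-neighbours. Then $\sigma\nvdash\Phi$. Every connected model of $\sigma$ is a covering of the tree, so its frame is isomorphic to the tree. Thus $\sigma$ defines the universal modality.

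\section{Contraction over a Finite Vocabulary}\label{Finite}

We return to $\Kn$. Theorem~\ref{Inertia} needed an unused atom, and one may suspect that the obstacle disappears once the vocabulary is fixed. It does so only in part. Call a point \emph{isolated in} a region if it is the only point of that region containing some formula.

\begin{theorem}\label{FiniteVoc}
Let the logic be $\Kn$, with $\Prp$ finite.
\begin{enumerate}
\item For every finitary AGM operator and every $\Theta$, only finitely many new points are successors of points of $Y(\Theta)$, and each of them reaches only finitely many points.
\item A consequence $\Phi$ of $\T$ is removed by some finitary AGM operator if and only if
\begin{enumerate}
\item[(i)] $\Box\tau\nvdash\Phi$, or
\item[(ii)] $\Phi$ fails in a finite model of $\Pro$ in which every world either reaches a $\neg\Phi$-world or has as its theory a point isolated in $O$.
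\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{AppFin}.
\end{proof}

For an example, let our robot have the single action $\retry$, and let
\[
\T=\{\up\},\qquad \Pro=\{\poss{\retry}\up,\ \up\to[\retry]\up\},\qquad \Phi=[\retry]\up .
\]
The protected formulas say that a retry may always succeed and never breaks the link. Condition (i) fails, since $\Phi$ is $\Box\tau$. Consider the model with a $\neg\up$-world and an $\up$-world, a loop on each, and an arrow from the first to the second. It witnesses condition (d) of Theorem~\ref{Basic} with $k=0$, whatever the vocabulary.

If $\Prp=\{\up\}$, then $O$ is a single point, so the same model witnesses (ii). Now suppose there is one more atom, about which nothing is believed. Every world has a successor, and that atom can be varied at any depth, so no point is isolated in $O$. Every model of $\Pro$ has an $\up$-world, and this world reaches no $\neg\Phi$-world. Hence (ii) fails. One irrelevant atom thus makes $\Phi$ impossible to remove by a finitary AGM operator.

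\begin{theorem}\label{Complexity}
For $\Kn$, with $\Act$, $\Pro$, $\T$ and $\Phi$ as input, it is \textsc{exptime}-complete to decide whether $\Phi$ is removed
\begin{enumerate}
\item by some basic operator, or equivalently by some AGM operator;
\item by some finitary AGM operator, when $\Prp$ is infinite;
\item by some finitary AGM operator, when $\Prp$ is finite and listed in the input.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{AppComp}.
\end{proof}

\section{Related Work}

Contraction of laws in dynamic logic was introduced by Herzig, Perrussel and Varzinczak~\cite{HPV}, and refined with a notion of minimal change by Varzinczak~\cite{V08,V10}. Modularity is due to Herzig and Varzinczak~\cite{HV}. It serves in~\cite{V08} as a sufficient condition for particular operators to behave well. Theorem~\ref{Modularity} derives it from the postulates, independently of any construction. Eiter et al.~\cite{Eiter} update descriptions in an action language, with minimality measured on sets of laws.

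Flouris, Plexousakis and Antoniou~\cite{FPA,Flouris} characterized the Tarskian logics in which the six basic postulates can be met, and examined many description logics. Ribeiro et al.~\cite{RWFA} continued this study and compared Recovery with Relevance. The equivalence of (a) and (d) in Theorem~\ref{Basic}, and the criterion in the first part of Theorem~\ref{Classification}, are modal forms of their decomposability condition. What we add is the effect of asking for finiteness and the supplementary postulates together. For instance, $\mathcal{ALC}$ TBoxes with infinitely many role names meet the basic postulates: one can take $[b]\Phi\to\tau$ with $b$ fresh. Corollary~\ref{ManyActions} shows that with finite results and Overlap nothing at all can be removed from them.

Hansson~\cite{Hansson} argues for finite outcomes of contraction. Klumpp and Ribeiro~\cite{KR}, building on~\cite{RNW}, study finitely representable contraction in a class of logics with Boolean connectives. They show there that a collection of theories accommodates the basic postulates if and only if it accommodates all eight. By Section~\ref{Logics}, the analogous statement is false for the finite theories of $\mathsf{KD}_n$ under global consequence. Other failures of finite representability in description logics concern change by sets of models~\cite{GOR} and optimal repairs~\cite{BKNP}. They arise from a demand for an optimal finite result, which we do not make.

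Kowalski and Kracht~\cite{KK} proved that semisimple varieties of modal algebras are discriminator varieties. Their theorem also derives a universal modality from an abstract property, but that property concerns all algebras of the variety. The condition in Theorem~\ref{Classification} only asks for a universal modality under enough finite theories.

\section{Comments}

\subsection{Deterministic Actions}

For AGM operators, the conclusion of Theorem~\ref{Inertia} does not depend on nondeterminism.

\begin{corollary}
Let $\Prp$ be infinite. Suppose that whenever $\sigma\nvdash\Psi$, the formula $\Psi$ fails in a model of $\Pro\cup\{\sigma\}$ whose frame is acyclic and validates $L$. Then every result of a finitary AGM operator entails $\Box\tau$.
\end{corollary}

\begin{proof}
Otherwise such a model of some $\con{\Theta}$ has an arrow from $x$ to a $\neg\tau$-world $y$. Make a fresh atom $q$ false at $x$ only. The consequence $\Psi=\Box\tau\vee q$ of $\T$ is false at $x$ and true at all worlds that $y$ reaches. So the theory of $x$ lies in $Y(\Theta)/\Psi$ and that of its successor $y$ does not. This contradicts Lemma~\ref{Necessary}.
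\end{proof}

By unravelling, this applies to the logic of deterministic actions and to $\mathcal{ALCQ}$.

\subsection{Worlds as Valuations}\label{Valuations}

In~\cite{V08} no two worlds of a model share a valuation, and standard models are mentioned as an alternative. With finitely many atoms, that semantics has only finitely many inequivalent theories. Finiteness is then no restriction, and our results on $\Kn$ and $\PDL$ do not concern it.

Over standard models, the operators of~\cite{V08} cannot be extended to finitary AGM operators. For instance, with the single atom $p$, they contract $p\to\poss{a}\top$ from $\{\poss{a}\top\}$ by returning $\{\neg p\to\poss{a}\top\}$. This theory allows a dead end after any number of steps. Theorem~\ref{Inertia} excludes that result if the language has infinitely many atoms, and Theorem~\ref{FiniteVoc} excludes it if the language has finitely many.

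\section{Concluding Remarks}

We have determined which formulas can be contracted from a finite action theory under the AGM postulates with finite results, and which modal logics allow every non-theorem to be contracted. In $\Kn$ and $\PDL$ with infinitely many atoms, such a contraction changes only what is believed about initial states. In this respect it resembles change of beliefs about the initial situation~\cite{SPLL}, rather than change of laws. There, a method whose finite results admit recurring exceptions, and which treats equivalent inputs alike, has to abandon Recovery or Overlap.

Theorem~\ref{Basic} says how far one can go by keeping Recovery and abandoning both supplementary postulates. We do not know whether finitary operators can go equally far while keeping Conjunctive Inclusion. Knowledge bases with assertions about individuals also remain to be treated.

\appendix

\section{Proof of Theorem~\ref{Representation}}\label{AppRep}

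\emph{In $\Kn$ and $\PDL$ with infinitely many atoms, the finitary AGM operators are exactly those induced by definable rankings.}

\medskip

Here $\Phi$, $\Psi$ and $\Xi$ range over consequences of $\T$. A theory is determined by its point-generated models. In the model underlying an initial exception $x$, a consequence of $\T$ holds everywhere if and only if it belongs to $x$. Hence $I_\Phi$ depends only on the equivalence class of $\Phi$. Note also that $I_{\Phi\wedge\Psi}=I_\Phi\cup I_\Psi$.

\medskip

\emph{From rankings to operators.} Let $N(\Phi)=\min(J\cap I_\Phi)$. Among the point-generated models of $\Pro$, those of $\con{\Phi}$ are the models of $\T$ and the models whose root has its theory in $N(\Phi)$. This gives Monotonicity and Equivalences, and Recovery because $N(\Phi)\subseteq I_\Phi$. It also gives
\begin{equation}\label{Ent}
\con{\Phi}\vdash\Xi\quad\text{if and only if}\quad N(\Phi)\cap I_\Xi=\emptyset .
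\end{equation}
If $\con{\Phi}\vdash\Phi$, then $J\cap I_\Phi=\emptyset$, which yields Persistence. Overlap follows from $N(\Phi\wedge\Psi)\subseteq N(\Phi)\cup N(\Psi)$. If $N(\Phi\wedge\Psi)$ meets $I_\Phi$, then it contains $N(\Phi)$, which yields Conjunctive Inclusion. Instances of the postulates involving a non-consequence of $\T$ follow from Preservation and Monotonicity.

\medskip

\emph{From operators to rankings.} Given Theorem~\ref{Inertia}, we can follow the classical argument~\cite{Grove,KM}. Let $\mu_\Phi$ be the conjunction of $\con{\Phi}$, let $N(\Phi)=\{x\in I:\mu_\Phi\in x\}$, and let $J$ be the union of all $N(\Phi)$. By Monotonicity and Theorem~\ref{Inertia}, $\con{\Phi}\equiv\{\Box\tau,\tau\vee\mu_\Phi\}$, and~(\ref{Ent}) holds. By Recovery, $N(\Phi)\subseteq I_\Phi$. By Persistence, $N(\Phi)\neq\emptyset$ whenever $J$ meets $I_\Phi$. We claim that
\begin{equation}\label{Choice}
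\text{if }N(\Phi\wedge\Psi)\text{ meets }I_\Phi,\text{ then }N(\Phi)=N(\Phi\wedge\Psi)\cap I_\Phi .
\end{equation}
Conjunctive Inclusion gives the inclusion from left to right. For the other, apply Overlap to $\Phi\wedge(\Phi\to\Psi)$ and the formula $\mu_\Phi\vee\mu_{\Phi\to\Psi}$. This gives $N(\Phi\wedge\Psi)\subseteq N(\Phi)\cup N(\Phi\to\Psi)$. The last set lies in $I_{\Phi\to\Psi}$, which is disjoint from $I_\Phi$.

For $x,y\in J$, put $x\preceq y$ if $x\in N(\Phi)$ and $y\in I_\Phi$ for some $\Phi$.

The relation is total. If $x\in N(\Phi)$ and $y\in N(\Psi)$, then $N(\Phi\wedge\Psi)$ is nonempty, so it meets $I_\Phi$ or $I_\Psi$. By~(\ref{Choice}) it contains $x$ or $y$, and both lie in $I_{\Phi\wedge\Psi}$.

Next, suppose $x\in N(\Phi)$ and $y\in I_\Phi\cap N(\Psi)$. As before, $N(\Phi\wedge\Psi)$ contains $x$ or $y$. In either case it meets $I_\Phi$, and so
\begin{equation}\label{Step}
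x\in N(\Phi\wedge\Psi).
\end{equation}
Thus $x\preceq z$ for all $z\in J\cap I_\Psi$, which proves transitivity.

By definition $N(\Psi)\subseteq\min(J\cap I_\Psi)$. Conversely, let $x\in\min(J\cap I_\Psi)$, and pick $y\in N(\Psi)$. Then $x\preceq y$, with some witness $\Phi$, and~(\ref{Step}) applies. As $x\in I_\Psi$, (\ref{Choice}) gives $x\in N(\Psi)$. So $\preceq$ is a definable ranking that induces the operator. \qed

\section{Proof of Theorem~\ref{FiniteVoc}}\label{AppFin}

The logic is $\Kn$ and $\Prp$ is finite. We use the following standard facts~\cite{BRV}. Each region is a Kripke model in which a point satisfies exactly its members, so bisimilar points are equal. There are finitely many formulas of each modal depth, up to local equivalence. Sending each world of a model of $\Pro$ to its theory preserves arrows, and the image of a finite model is a region. We write $\gen{y}$ for the least region containing $y$, which is the closure of the set of points that $y$ reaches.

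Fix a region $Y=\reg{\sigma}$, where $\sigma$ has $\pi$ as a conjunct. A \emph{type} is a truth assignment to the atoms and the subformulas of $\sigma$ that respects the Boolean connectives. We also read it as a conjunction. Write $t\to_a s$ if $\Psi$ is true in $s$ whenever $[a]\Psi$ is true in $t$. An \emph{$a$-support} of $t$ is a set of types $s$ with $t\to_a s$ that contains, for each $[a]\Psi$ false in $t$, a type falsifying $\Psi$.

A world has type $t$ if and only if it has the valuation of $t$ and, for each $a$, the types of its $a$-successors form an $a$-support of $t$. Call a type \emph{realized} if some point of $Y$ has it, and \emph{rigid} if exactly one does.

\begin{lemma}\label{Rigid}
\begin{enumerate}
\item[(a)] The rigid types form the largest set $G$ of realized types with the following property: for each $t\in G$ and each $a$, there is exactly one $a$-support of $t$ consisting of realized types, and it is contained in $G$.
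\item[(b)] A point $x\in Y$ is isolated in $Y$ if and only if, for some $m$, all paths of length $m$ from $x$ end at points of rigid type.
\end{enumerate}
Consequently, successors of points isolated in $Y$ are isolated in $Y$.
\end{lemma}

\begin{proof}
(a) Let $t$ be realized. For each $a$ choose an $a$-support of realized types, and one point of $Y$ for each of its members. A fresh world with the valuation of $t$ and these successors has as its theory a point of $Y$ of type $t$. Different choices give different theories. So the set of rigid types has the property. Conversely, if $G$ has it, then having the same type is a bisimulation on the points of $Y$ with types in $G$. Hence these types are rigid.

(b) ($\Leftarrow$): Let $d$ be the modal depth of $\sigma$. We show by induction on $m$ that any $x'\in Y$ agreeing with $x$ on formulas of depth at most $m+d$ equals $x$. For $m=0$ the two points have the same rigid type. For $m>0$, every $a$-successor of one agrees up to depth $m-1+d$ with some $a$-successor of the other. By the induction hypothesis, $x$ and $x'$ have the same successors. They also have the same valuation, so they are equal.

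($\Rightarrow$): Let $\delta$ isolate $x$, and let $m$ exceed its depth. Suppose a path of length $m$ from $x$ ends in a type $t$ shared by distinct $y_1,y_2\in Y$. Choose $\varepsilon\in y_1\setminus y_2$. For $i=1,2$, unravel $Y$ from $x$ up to depth $m$. Replace each node at depth $m$ by a point of $Y$: by $y_i$ if its type is $t$, and otherwise by the point it copies. This preserves all types, and it preserves $\delta$ at the root. So the theories of both roots are points of $Y$ containing $\delta$. But only the first root has a path of length $m$ to a world satisfying $t\wedge\varepsilon$, a contradiction.

The last statement follows from (b), since by (a) successors of points of rigid type have rigid type.
\end{proof}

\noindent\textbf{Proof of part 1.} Let $Y=Y(\Theta)=\reg{\sigma}$, which is split by Lemma~\ref{Necessary}. We first observe:
\begin{equation}\label{Sym}
\text{if }x\in Y\text{ reaches a new point }y,\text{ then }x\in\gen{y}.
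\end{equation}
Indeed, $x$ is new as well. If $x\notin\gen{y}$, choose $\Psi$ true throughout $O\cup\gen{y}$ and false at $x$. Then $Y/\Psi$ contains $x$ but not $y$, so it is not a region.

Let $y$ be a new $a$-successor of $x\in Y$, with type $t$. Some $\dm{j}\neg\tau$ is true at $y$. Filtrating $Y$ through the atoms and the subformulas of this formula and of $\sigma$, we obtain a new point $y_0\in Y$ of type $t$ such that $\gen{y_0}$ is finite.

Let $y'\in Y$ be any point of type $t$. Add to $Y$ a copy of $x$ with the same outgoing arrows, and with further $a$-arrows to $y_0$ and $y'$. The copy has the type of $x$, so its theory $x'$ lies in $Y$. By~(\ref{Sym}), $x'\in\gen{y_0}$, and hence $y'\in\gen{y_0}$. Thus all points of $Y$ of type $t$ lie in the finite region $\gen{y_0}$. There are finitely many types, so part~1 follows. We have also shown that $y$ is isolated in $Y$. \qed

\medskip

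\noindent\textbf{Proof of part 2.} ($\Rightarrow$): Suppose a finitary AGM operator removes $\Phi$ and (i) fails. Then $\con{\Phi}\nvdash\Box\tau$, so some point of $Y=Y(\Phi)$ has a new successor $y$. We have just seen that $\gen{y}$ is finite and that $y$ is isolated in $Y$. By Lemma~\ref{Rigid}, all points of $\gen{y}$ are isolated in $Y$, so its old points are isolated in $O$. By Recovery, its new points, $y$ among them, reach $\neg\Phi$-points. Hence $\gen{y}$ witnesses (ii).

($\Leftarrow$): By Lemma~\ref{Sufficient} we need a finitely axiomatized split region in which $\Phi$ fails. Under (i) take $\reg{\Box\tau}$. It is split because $\reg{\Box\tau}/\Psi=\reg{\Box\tau\wedge(\Psi\to\tau)}$ for each consequence $\Psi$ of $\T$.

Under (ii), choose a new point $y$ in the image of the finite model such that $F=\gen{y}$ is minimal. Let $Y=O\cup F$. Each new point of $F$ generates $F$. So no region lies strictly between $O$ and $Y$, and $Y$ is split. By (ii), $y$ reaches a $\neg\Phi$-point, and the old points of $F$ are isolated in $O$.

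It remains to axiomatize $Y$. Choose $k$ such that $\theta=\bx{k}\tau$ is false at all new points of $F$. For each $z\in F$ choose $\delta_z\in z$ that is false at the other points of $F$, decides $\theta$ and every atom, and isolates $z$ in $O$ if $z$ is old. Writing $z R_a z'$ for the $a$-successor relation, take the axioms
\[
\theta\to\Box\theta,\qquad\neg\theta\to\bigvee_{z\in F\setminus O}\delta_z,
\]
and, for each $z\in F\setminus O$ and each action $a$,
\[
\delta_z\to\Bigl(\bigwedge_{zR_az'}\poss{a}\delta_{z'}\ \wedge\ [a]\bigvee_{zR_az'}\delta_{z'}\Bigr).
\]
They are true throughout $Y$. Conversely, let $Z$ be the region they axiomatize. A point of $Z$ containing $\theta$ is old, by the first axiom. Relate $x\in Z$ to $z\in F$ if $\delta_z\in x$. For old $z$ this forces $x=z$. By the last group of axioms, this relation together with the identity is therefore a bisimulation. By the second axiom, every point of $Z$ containing $\neg\theta$ is then bisimilar, and so equal, to a point of $F$. Hence $Z=Y$. \qed

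\section{Proof of Theorem~\ref{Complexity}}\label{AppComp}

Satisfiability in $\PDL$ is in \textsc{exptime}~\cite{HKT}. Global consequence and global satisfiability in $\Kn$ are \textsc{exptime}-complete~\cite{BHLS}.

\medskip

\emph{Lower bounds.} Given a formula $\gamma$, let $p$ be an atom not in it, and put $\Pro=\{\gamma\}$, $\T=\{p\}$ and $\Phi=p$. If $\gamma$ has no model, then $\Phi$ is a theorem and cannot be removed. Otherwise take a model of $\gamma$ with $p$ true everywhere. Add a copy of one world, with the same outgoing arrows, no incoming ones, and $p$ false. This shows $\Box\tau\nvdash\Phi$, so a finitary AGM operator removes $\Phi$, over either kind of vocabulary.

\medskip

\emph{Upper bounds.} We first test $\T\vdash\Phi$. Problems 1 and 2 are then settled by Theorem~\ref{Basic} and Corollary~\ref{Criterion}. For problem 3 it remains to test condition (ii), which we do by type elimination in the style of Pratt~\cite{Pratt}.

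Use the types of $\sigma=\pi\wedge\tau\wedge\Phi$, for which $\reg{\sigma}=O$. There are exponentially many. Those realized in $O$ are found by one consequence test each. The rigid ones are found by repeatedly deleting types that violate the property in Lemma~\ref{Rigid}(a). For this, note that the realized types $s$ with $t\to_a s$ form the largest $a$-support of a realized $t$ among realized types. It is the only one exactly when none of its members can be omitted.

Next compute the least set $H$ that contains the rigid types, and contains each realized type having an $a$-support inside $H$ for every $a$. By Lemma~\ref{Rigid}(b) and induction on $m$, the type of every point isolated in $O$ is in $H$. Conversely, by the same lemma and induction on the construction of $H$, each $s\in H$ is the type of a point $z_s$ that is isolated in $O$ and has $\gen{z_s}$ finite.

We claim that (ii) holds if and only if there is a nonempty set $U$ of types such that every $t\in U$
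\begin{itemize}
\item makes $\pi$ true,
\item has an $a$-support inside $U\cup H$ for every $a$, and
\item has a path inside $U$, along the relations $\to_a$, to a type falsifying $\Phi$.
\end{itemize}
Given a model as in (ii), take the types of the worlds that reach a $\neg\Phi$-world. Given $U$, form the disjoint union of $U$ and the finite models $\gen{z_s}$, for $s\in H$. From each $t\in U$ draw $a$-arrows to all $s\in U$ with $t\to_a s$, and to all $z_s$ with $t\to_a s$. By induction on subformulas, each $t\in U$ has type $t$ in this model, which therefore witnesses (ii).

The largest set with the three properties is obtained from the set of all types by repeatedly deleting those that violate one of them. Every step takes time polynomial in the number of types. \qed

\end{document}
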